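# Asynchronous SGD without Stochastic Assumptions: Optimal Regret under Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SGD can hide communication behind computation if workers may run up to $\tau$ iterations ahead of the last merge. The averaged model of such a scheme was shown to have regret $O(\tau^2+\sqrt T)$ for i.i.d. losses with Gaussian gradient noise of variance at most $1/\tau$. We remove all of these stochastic assumptions and also lower the staleness term. With the same communication pattern and one gradient per worker per iteration, our algorithm has expected regret $O(\tau+\sqrt T)$ on every sequence of smooth convex losses with bounded gradients, even if the losses differ arbitrarily across workers and time. For $\tau=o(\sqrt T)$ it matches sequential online learning, including the leading constant. We prove a matching lower bound. We also show that randomization is necessary: every deterministic algorithm, including the original one, can be forced to suffer regret $\Omega((\tau^2T)^{1/3})$. Finally, we determine the minimax regret under Gaussian gradient noise when the expected loss changes over time.

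## 1 Introduction

Workers that keep computing during a merge are never idle, but their models drift apart. The paper *Asynchronous SGD without Gradient Delay for Efficient Distributed Training*, cited below as [A], measures the cost of this drift by the regret of the average of the local models. Its main result, Theorem 3.9, is the bound $O(\tau^2+\sqrt T)$ for i.i.d. smooth convex losses with small Gaussian noise. For arbitrary smooth convex losses it gives only $O(\tau^2+\sqrt{\tau T})$, and argues that the factor $\sqrt\tau$ is to be expected.

Other work has the same division. For i.i.d. smooth losses, staleness is additive (Langford et al., 2009; Agarwal and Duchi, 2011), and the additive term can be made linear in $\tau$ (Dekel et al., 2012; Stich and Karimireddy, 2020). Woodworth et al. (2021) give near-optimal rates for the corresponding optimization problem. For adversarial losses with delayed feedback, the minimax regret is $\Theta(\sqrt{\tau T})$ (Weinberger and Ordentlich, 2002; Langford et al., 2009). Optimistic methods improve on this when gradients are predictable (Flaspohler et al., 2021; Hsieh et al., 2022).

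In federated online learning, Patel et al. (2023) charge each worker its own loss at its own model, in which case exact gradients make communication unnecessary. Sahu et al. (2026) allow time-varying distributions and obtain an additive term of order $M\tau^2$ with $M$ workers. For the regret of [A] on arbitrary losses, the best bound we can derive from existing techniques is $O(\sqrt T+(\tau^2T)^{1/3})$; see Proposition 3.1.

We show that the bound $O(\tau+\sqrt T)$ needs no stochastic assumption. This does not contradict the delayed-feedback lower bound, because the averaged model depends on recent gradients that no single worker has seen in full. Let $L$ bound the gradients, let $H$ be the smoothness constant, and let $B$ bound the norm of the comparator. Our contributions are:

1. An algorithm with expected regret at most $3LB\sqrt T+8\tau HB^2$ on arbitrary losses (Theorem 3.4). This extends the staleness compatible with the sequential rate from $T^{1/4}$ to $T^{1/2}$.
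2. The minimax regret, which is $\Theta(LB\sqrt T+\min\{\tau HB^2,LB\sqrt{\tau T}\})$ (Theorem 4.1).
3. A polynomial separation between randomized and deterministic algorithms (Theorem 4.2). At $\tau=\sqrt T$, their optimal regrets are of order $T^{1/2}$ and $T^{2/3}$.
4. Matching bounds for the Gaussian model of [A] with a changing expected loss (Theorems 3.6 and 4.3).

## 2 Algorithm Description

There are $M$ workers and a parameter server (PS). At iteration $t$, worker $w$ chooses a local model $x_{t,w}\in\mathbb R^n$ and observes only $g_{t,w}=\nabla f_{t,w}(x_{t,w})$. Dropping the index $w$ always means averaging over workers. For example, $x_t=\frac1M\sum_wx_{t,w}$ and $f_t=\frac1M\sum_wf_{t,w}$. As in [A], regret is measured at the averaged model:

$$R_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad R_T=\max_{\|u\|\le B}R_T(u).\tag1$$

### 2.1 Overlapped averaging

The staleness $\tau$ is even, and iterations are grouped into cycles of length $\beta=\tau/2$. The updates of one cycle are merged while the next cycle runs. At iteration $t$, the merged vector available to the workers therefore contains the iterations $s<k(t)$, where

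$$k(t)=\max\{1,(i-1)\beta+1\}\quad\text{for } i\beta<t\le(i+1)\beta.\tag2$$

Our upper bounds use only $0\le t-k(t)\le\tau$. With a constant learning rate, Algorithm 2 of [A] is

$$x_{t,w}=-\eta\sum_{s<k(t)}g_s-\eta\sum_{s=k(t)}^{t-1}g_{s,w}.\tag3$$

### 2.2 Overlapped averaging with buffers and probes

Algorithm 1 keeps schedule (2), and each worker still sends one vector per cycle. The workers share a random seed that generates independent coins $\chi_t\in\{0,1\}$ with $\mathbb P(\chi_t=1)=q$.

**Algorithm 1:** Overlapped averaging with buffers and probes.

```
Worker procedure. Input: τ, q, learning rates η_t, shared coins χ_t.
 1  P = sent = fresh = m = 0
 2  for t = 1, 2, ... do
 3      if β divides t − 1 then
 4          receive P from PS
 5          send fresh to PS;  sent = fresh;  fresh = 0
 6      x = −η_t P − (χ_t / q) η_t (sent + fresh + (1 + q) m)
 7      g = ∇f_{t,w}(x)
 8      m = (τ / (τ + 1)) (m + (1 − χ_t) g / (1 − q))
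 9      fresh = fresh + m / τ

Master procedure.
10  P = 0;  broadcast P
11  repeat: collect one vector from each worker,
            add their average to P, broadcast P
```

There are three changes from (3). Gradients enter a buffer $m$ and are released gradually into the transmitted update (lines 8–9). The local model counts the buffer with weight $1+q$ rather than $1$ (line 6). Finally, when $\chi_t=0$, all workers *probe* the same point, and only these gradients are used. When $\chi_t=1$, each worker applies its local displacement, enlarged by $1/q$.

In formulas, let

$$P_t=\frac1\tau\sum_{s<k(t)}m_{s+1},\qquad p_{t,w}=\frac1\tau\sum_{s=k(t)}^{t-1}m_{s+1,w}$$

be the merged and unmerged releases. Then $m_{1,w}=0$ and

$$y_t=-\eta_tP_t,\qquad d_{t,w}=-\eta_t\big(p_{t,w}+(1+q)m_{t,w}\big),\qquad x_{t,w}=y_t+\frac{\chi_t}{q}d_{t,w},\tag4$$

$$\hat g_{t,w}=\frac{1-\chi_t}{1-q}g_{t,w},\qquad \Big(1+\frac1\tau\Big)m_{t+1,w}=m_{t,w}+\hat g_{t,w}.\tag5$$

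Each ingredient has a precedent. The buffer is a momentum term that also acts as an error-feedback memory (Stich and Karimireddy, 2020). Its extra weight is an optimistic hint (Rakhlin and Sridharan, 2013). Importance-weighted probes are used in label-efficient prediction (Cesa-Bianchi et al., 2005). What is new is that, in this combination, the hint pays for the staleness on every loss sequence.

## 3 Analysis

Our main result is Theorem 3.4. The idea is that the averaged model moves far from the probed point only when the gradients keep a common direction for many iterations. In that case the extra step along the buffer earns more than the displacement costs. All proofs are in Appendix A.

Let $\mathcal F(L,H)$ be the class of convex functions on $\mathbb R^n$ whose gradients have norm at most $L$ and are $H$-Lipschitz. For comparison, we first record what the standard perturbed-iterate argument (Mania et al., 2017; Stich, 2019) gives for the original algorithm.

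**Proposition 3.1.** *If all $f_{t,w}\in\mathcal F(L,H)$, then (3) with a suitable $\eta$ satisfies*

$$R_T\le\min\Big\{LB\sqrt T+(HL^2B^4\tau^2T)^{1/3},\ 3LB\sqrt{\tau T}\Big\}.$$

The cube root is at most $\tau^2HB^2+LB\sqrt T$, so this already gives the order $\tau^2+\sqrt T$. To go below it, we turn to Algorithm 1. Throughout, $0<q\le1/2$, the learning rates $\eta_1\ge\eta_2\ge\dots>0$ are deterministic, and $S_t=\sum_{s<t}\hat g_s$. The next two lemmas hold for every outcome of the coins. The first bounds the displacement by the averaged buffer.

**Lemma 3.2.** *We have $y_t+d_t=-\eta_t(S_t+qm_t)$ and*

$$\sum_{t=1}^T\|d_t\|^2\le(2+q)^2\sum_{t=1}^T\eta_t^2\|m_t\|^2.\tag6$$

The second shows that the same buffer appears in the linear regret with a negative sign.

**Lemma 3.3.** *For every $u\in\mathbb R^n$,*

$$\sum_{t=1}^T\langle\hat g_t,y_t+d_t-u\rangle\le\frac{\|u\|^2}{2\eta_T}+\frac{1+q}2\sum_{t=1}^T\eta_t\|\hat g_t\|^2-\frac q\tau\sum_{t=1}^T\eta_t\|m_t\|^2.\tag7$$

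Smoothness lets the last term of (7) absorb (6).

**Theorem 3.4.** *Fix any differentiable losses $f_{t,w}$ whose averages $f_t$ are convex with $H$-Lipschitz gradients. If $\eta_1\le q^2/(4H\tau)$, then for all $T$ and $u$, Algorithm 1 satisfies*

$$\mathbb ER_T(u)\le\frac{\|u\|^2}{2\eta_T}+\frac{(1+q)^2}{2(1-q)}\sum_{t=1}^T\eta_t\|\nabla f_t(u)\|^2.\tag8$$

*Suppose also that $\|\nabla f_t\|\le L$ on the ball of radius $B$. For $q=\frac12$ and $\eta_t=\min\{\frac1{16H\tau},\frac B{3L\sqrt t}\}$, every $T$ satisfies*

$$\mathbb ER_T\le3LB\sqrt T+8\tau HB^2.\tag9$$

*For general $q$ and $\eta_t\equiv\min\{\frac{q^2}{4H\tau},\frac B{L\sqrt T}\}$,*

$$\mathbb ER_T\le(1+4q)LB\sqrt T+\frac{2\tau HB^2}{q^2}.\tag{10}$$

The expectation is over the coins alone. If $\tau=o(\sqrt T)$, choosing $q^3=\tau HB/(L\sqrt T)$ in (10) gives $(1+o(1))LB\sqrt T$. Even a sequential algorithm cannot guarantee less than $LB\sqrt T$.

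The analysis in [A] assumes that the iterates stay in a bounded set. Theorem 3.4 does not need this, and a small modification guarantees it.

**Corollary 3.5.** *Suppose the $f_{t,w}$ are convex, with $H$-Lipschitz gradients of norm at most $L$, only on the ball of radius $4B$. Adding a fixed penalty to the losses makes Algorithm 1 keep every local model in that ball and gives, for the original losses,*

$$\mathbb ER_T\le14LB\sqrt T+8\tau(HB^2+2LB).$$

### 3.1 Decorrelated gradient analysis

We now use the additive noise model of [A], but let the expected loss change:

$$f_{t,w}(x)=F_t(x)+\langle e_{t,w},x\rangle.\tag{11}$$

Here $F_1,F_2,\ldots\in\mathcal F(L,H)$ is any fixed sequence. The $e_{t,w}$ are independent and centered, with $\mathbb E\|e_{t,w}\|^2\le\sigma^2$. They need not be Gaussian, and $\sigma$ is unrelated to $\tau$. Put

$$\bar R_T=\max_{\|u\|\le B}\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big).$$

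**Theorem 3.6.** *Let $V^2=L^2+\sigma^2/M$. Tuned as in (9) with $V$ in place of $L$, Algorithm 1 has $\bar R_T\le3VB\sqrt T+8\tau HB^2$. If all $F_t$ equal one function with a global minimizer of norm at most $B$, one may take $V^2=\sigma^2/M$.*

*In general, choosing among Algorithm 1, independent workers and delayed mini-batching according to the parameters gives*

$$\bar R_T=O\Big(LB\sqrt T+\sigma B\sqrt{T/M}+\min\big\{\tau HB^2,\ \sigma B\sqrt T,\ LB\sqrt{\tau T}\big\}\Big).\tag{12}$$

The stationary case recovers the rate of Dekel et al. (2012). We claim no improvement over the known mini-batch and accelerated methods in that special case.

## 4 Lower Bounds

In a *cycle algorithm*, $x_{t,w}$ may be any function of a shared random seed, the gradients of all workers from earlier cycles, and the earlier gradients of worker $w$ in the current cycle. We assume the models are integrable, so that expected regret is defined. This class contains Algorithm 1 and the algorithm of [A] with any learning rates. It even permits instantaneous merges between cycles.

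Below, $T\ge\tau$, the dimension is sufficiently large, and $c>0$ is a universal constant.

**Theorem 4.1.** *Let $M\ge2$. For every cycle algorithm, some fixed sequence of losses in $\mathcal F(L,H)$ gives $\mathbb ER_T\ge LB\sqrt T$, and some such sequence gives*

$$\mathbb ER_T\ge c\min\{\tau HB^2,\ LB\sqrt{\tau T}\}.$$

Together with Theorem 3.4 and Proposition 3.1, this determines the minimax regret. The next result shows that the coins cannot be removed.

**Theorem 4.2.** *Let $M=2$ and $T\ge\tau L/(HB)$. For every deterministic cycle algorithm, some sequence of losses in $\mathcal F(L,H)$ gives*

$$R_T\ge c\min\big\{(HL^2B^4\tau^2T)^{1/3},\ LB\sqrt{\tau T}\big\}.$$

Thus, in this setting, (3) is optimal among deterministic algorithms. Taking $L=H=B=1$ and $T\approx\tau^{2a}$ shows that none of them guarantees $O(\tau^a+\sqrt T)$ for any $1\le a<2$.

Finally, (12) is tight already for Gaussian noise with a fixed covariance.

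**Theorem 4.3.** *Let $0<\sigma\le\sqrt{MT}\min\{L,HB\}$ and $e_{t,w}\sim N(0,\sigma^2I/n)$. For every cycle algorithm, there are $F_1,\dots,F_T\in\mathcal F(L,H)$ such that*

$$\bar R_T\ge c\Big(LB\sqrt T+\sigma B\sqrt{T/M}+\min\big\{\tau HB^2,\ \sigma B\sqrt T,\ LB\sqrt{\tau T}\big\}\Big).$$

This construction uses the smoothing of a maximum, as in Guzmán and Nemirovski (2015), and a variant of the wall function of Bubeck et al. (2019).

## 5 Conclusions

For the averaged model and smooth convex losses, overlapping communication with computation costs an additive $O(\tau HB^2)$ in regret, with no assumption on how the losses are generated. This cost is optimal whenever it is below $LB\sqrt{\tau T}$, and attaining it requires randomization.

As in [A], the guarantees concern the averaged model rather than each local model. Our lower bounds use high dimension, and the deterministic one is proved for two workers. We have not evaluated the algorithm experimentally.

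## Appendix A Proofs

We write $x[r]$ for coordinate $r$ of $x$, and use three standard facts.

**Smoothness** (Nesterov, 2004, Theorem 2.1.5). If $f$ is convex on $\mathbb R^n$ with $H$-Lipschitz gradient, then

$$\frac1{2H}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac H2\|x-y\|^2.\tag{13}$$

**Moreau envelopes** (Beck, 2017, Chapters 6 and 10). For convex $G$-Lipschitz $\varphi$, let $\mathcal E_\kappa\varphi(x)=\min_z\{\varphi(z)+\frac\kappa2\|x-z\|^2\}$. Then $\mathcal E_\kappa\varphi\in\mathcal F(G,\kappa)$. Its gradient is $\kappa(x-z)$ for the minimizing $z$, so $\|x-z\|\le G/\kappa$. Moreover,

$$\max\{\inf\varphi,\ \varphi-G^2/(2\kappa)\}\le\mathcal E_\kappa\varphi\le\varphi.\tag{14}$$

If $\varphi=G\operatorname{dist}(\cdot,K)$ for a closed convex set $K$, the envelope at distance $s$ from $K$ equals $\kappa s^2/2$ for $s\le G/\kappa$, and $Gs-G^2/(2\kappa)$ otherwise. In particular, it is at least $\frac12\min\{\kappa s^2,Gs\}$.

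**Spherical caps** (Ball, 1997, Lemma 2.2). If $v$ is uniform on the unit sphere of $\mathbb R^D$, $x$ is fixed and $0\le\epsilon<1$, then

$$\mathbb P(\langle v,x\rangle>\epsilon\|x\|)\le e^{-D\epsilon^2/2}.\tag{15}$$

### Proof of Proposition 3.1

Averaging (3) gives $x_1=0$ and $x_{t+1}=x_t-\eta g_t$. Expanding $\|x_{t+1}-u\|^2$ and summing yields

$$\sum_t\langle g_t,x_t-u\rangle\le\frac{B^2}{2\eta}+\frac{\eta L^2T}2.$$

Convexity, together with (13) or the gradient bound, gives

$$f_{t,w}(x_t)-f_{t,w}(u)\le\langle g_{t,w},x_t-u\rangle+\min\Big\{\frac H2\|x_t-x_{t,w}\|^2,\ 2L\|x_t-x_{t,w}\|\Big\}.$$

All local models are within $\eta\tau L$ of a common point, so $\frac1M\sum_w\|x_t-x_{t,w}\|^2\le(\eta\tau L)^2$. Hence

$$R_T\le\frac{B^2}{2\eta}+\frac{\eta L^2T}2+T\min\Big\{\frac H2\eta^2\tau^2L^2,\ 2\eta\tau L^2\Big\}.$$

For the first bound, take $\eta=\min\{B/(L\sqrt T),(B^2/(H\tau^2L^2T))^{1/3}\}$. For the second, take $\eta=B/(L\sqrt{\tau T})$. ∎

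### Proof of Lemma 3.2

By (5), $\hat g_s=m_{s+1}-m_s+m_{s+1}/\tau$. Summing over $s<t$ gives $S_t=m_t+P_t+p_t$. Substituting into (4) proves the identity.

Let $a_t=\eta_t\|m_t\|$, with $a_t=0$ for $t\le0$. Since $t-k(t)\le\tau$ and the learning rates are nonincreasing,

$$\|d_t\|\le(1+q)a_t+\frac1\tau\sum_{j=0}^{\tau-1}a_{t-j}.$$

Each shifted sequence $(a_{t-j})_{t=1}^T$ has Euclidean norm at most that of $(a_t)_{t=1}^T$. The triangle inequality in $\mathbb R^T$ gives (6). ∎

### Proof of Lemma 3.3

From $S_{t+1}=S_t+\hat g_t$ and (5),

$$-2\langle\hat g_t,S_t\rangle=\|\hat g_t\|^2+\|S_t\|^2-\|S_{t+1}\|^2,$$

$$-2\langle\hat g_t,m_t\rangle=\|\hat g_t\|^2+\|m_t\|^2-(1+1/\tau)^2\|m_{t+1}\|^2.$$

Since $S_1=m_1=0$ and $\eta_t$ is nonincreasing,

$$\sum_{t=1}^T\eta_t\big(\|S_t\|^2-\|S_{t+1}\|^2\big)\le-\eta_T\|S_{T+1}\|^2,\qquad\sum_{t=1}^T\eta_t\|m_{t+1}\|^2\ge\sum_{t=1}^T\eta_t\|m_t\|^2.$$

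Multiply the two identities by $\eta_t/2$ and $q\eta_t/2$, respectively, and sum. Lemma 3.2 and $(1+1/\tau)^2-1\ge2/\tau$ give

$$\sum_t\langle\hat g_t,y_t+d_t\rangle\le\frac{1+q}2\sum_t\eta_t\|\hat g_t\|^2-\frac{\eta_T}2\|S_{T+1}\|^2-\frac q\tau\sum_t\eta_t\|m_t\|^2.$$

Adding $-\langle S_{T+1},u\rangle\le\frac{\eta_T}2\|S_{T+1}\|^2+\frac{\|u\|^2}{2\eta_T}$ proves (7). ∎

### Proof of Theorem 3.4

Let $\mathbb E_t$ denote expectation given $\chi_1,\dots,\chi_{t-1}$. These coins determine $y_t$ and $d_t$. When $\chi_t=0$, all workers query $y_t$, so

$$\mathbb E_t\hat g_t=\nabla f_t(y_t),\qquad\mathbb E_t\|\hat g_t\|^2=\frac{\|\nabla f_t(y_t)\|^2}{1-q}.$$

Let $D_t=f_t(u)-f_t(y_t)-\langle\nabla f_t(y_t),u-y_t\rangle\ge0$. Since $x_t=y_t+\chi_td_t/q$, the upper bound in (13) gives

$$\mathbb E_tf_t(x_t)\le f_t(y_t)+\langle\nabla f_t(y_t),d_t\rangle+\frac H{2q}\|d_t\|^2.$$

Therefore

$$\mathbb E_tf_t(x_t)-f_t(u)\le\mathbb E_t\langle\hat g_t,y_t+d_t-u\rangle+\frac H{2q}\|d_t\|^2-D_t.$$

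By (6), $(2+q)^2\le8$ and $\eta_t\le q^2/(4H\tau)$,

$$\frac H{2q}\sum_t\|d_t\|^2\le\frac q\tau\sum_t\eta_t\|m_t\|^2.$$

This is cancelled by the last term of (7). We obtain

$$\mathbb ER_T(u)\le\frac{\|u\|^2}{2\eta_T}+\sum_t\mathbb E\Big[\frac{1+q}{2(1-q)}\eta_t\|\nabla f_t(y_t)\|^2-D_t\Big].\tag{16}$$

Young's inequality and the lower bound in (13) give

$$\|\nabla f_t(y_t)\|^2\le(1+q)\|\nabla f_t(u)\|^2+\frac{2H(1+q)}qD_t.$$

After substitution in (16), the coefficient of $D_t$ is

$$\frac{(1+q)^2H\eta_t}{q(1-q)}-1\le\frac{q(1+q)^2}{4(1-q)}-1<0.$$

This proves (8).

Now let $u$ minimize $\sum_tf_t$ on the ball of radius $B$. It does not depend on the coins. For (9), the first term of (8) is at most $8\tau HB^2+\frac32LB\sqrt T$. The second is at most $\frac34LB\sum_tt^{-1/2}\le\frac32LB\sqrt T$.

For (10), the first term is at most $2\tau HB^2/q^2+\frac12LB\sqrt T$. The second is at most $\frac12(1+7q)LB\sqrt T$, because $(1+q)^2\le(1+7q)(1-q)$ for $q\le1/2$. ∎

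### Proof of Corollary 3.5

Let $K$ be the ball of radius $B$, and let $\psi=\mathcal E_{2L/B}(2L\operatorname{dist}(\cdot,K))$. Then $\psi\ge0$, $\psi=0$ on $K$, and $\nabla\psi(x)=2Lx/\|x\|$ for $\|x\|\ge2B$. Run Algorithm 1 on $f_{t,w}+\psi$ with $q=1/2$ and

$$\eta=\min\Big\{\frac1{16\tau(H+2L/B)},\ \frac B{L\sqrt T}\Big\}.$$

Note that $\eta L\tau\le B/32$.

Put $z_t=-\eta S_t$. We show by induction that $\|z_t\|\le2.6B$ and that all queries lie in the ball of radius $4B$. Earlier penalized gradients have norm at most $3L$. Hence (5) gives $\|m_{t,w}\|,\|p_{t,w}\|\le6L\tau$, and so

$$\|z_t-y_t\|\le12\eta L\tau\le0.4B,\qquad\|x_{t,w}-y_t\|\le30\eta L\tau\le B.$$

It follows that $\|y_t\|\le3B$ and $\|x_{t,w}\|\le4B$.

The point $z_{t+1}$ is either $z_t$ or $z_t-2\eta\gamma$, where $\gamma=\nabla(f_t+\psi)(y_t)$. If $\|z_t\|<2.4B$, then $\|z_{t+1}\|\le2.4B+6\eta L\le2.6B$. Otherwise $\|y_t\|\ge2B$, and $\langle\gamma,z_t\rangle\ge L\|y_t\|-1.2LB\ge0.8LB$. Thus

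$$\|z_t-2\eta\gamma\|^2\le\|z_t\|^2-3.2\eta LB+36\eta^2L^2\le\|z_t\|^2,$$

which completes the induction.

The derivation of (16) now uses convexity and smoothness only inside the ball of radius $4B$. It bounds the penalized regret by $B^2/(2\eta)+13.5\eta L^2T$, which is at most the stated bound. For $u\in K$, the original regret is no larger than the penalized regret. ∎

### Proof of Theorem 3.6

Apply (8) conditionally on the noise. We have $\mathbb E\langle e_t,x_t-u\rangle=0$ and $\mathbb E\|\nabla f_t(u)\|^2\le\|\nabla F_t(u)\|^2+\sigma^2/M$. The calculation for (9) then proves both claims about Algorithm 1.

If each worker runs SGD alone, the first step of the proof of Proposition 3.1 applies in expectation and gives regret at most $B\sqrt{(L^2+\sigma^2)T}$. By Jensen's inequality, the average obeys the same bound.

In delayed mini-batching, all workers use $x_t=-\eta\sum_{s<k(t)}g_s$. With $z_t=-\eta\sum_{s<t}g_s$, convexity gives

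$$\mathbb E[F_t(x_t)-F_t(u)]\le\mathbb E\langle g_t,z_t-u\rangle+\eta\sum_{s=k(t)}^{t-1}\mathbb E\langle\nabla F_t(x_t),g_s\rangle.$$

For $s\ge k(t)$, the point $x_t$ is independent of $e_s$, so each expectation in the last sum is at most $L^2$. Hence

$$\bar R_T\le\frac{B^2}{2\eta}+\frac{\eta T}2\Big((2\tau+1)L^2+\frac{\sigma^2}M\Big).$$

Optimizing $\eta$ and taking the best of the three bounds gives (12). ∎

### Proof of Theorem 4.1

It suffices to prove each bound for random losses independent of the seed, since some realization then attains it.

First take $f_{t,w}(x)=\varepsilon_tLx[t]$ with independent uniform signs $\varepsilon_t$. The algorithm's expected loss is zero. The comparator $u[t]=-\varepsilon_tB/\sqrt T$ has total loss $-LB\sqrt T$.

For the second bound, divide the workers into two groups, each of size at least $M/3$. Set

$$N=\lfloor T/\beta\rfloor,\qquad G=\min\Big\{\frac L7,\frac{HB}{36\sqrt N}\Big\},\qquad\psi=\mathcal E_H(6G|\cdot|).$$

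For each cycle $r\le N$, draw two new independent fair bits $a_1,a_2$. Throughout that cycle, give group $i$ the loss

$$-Gx[r]+(1-a_i)\psi(x[r])\in\mathcal F(L,H).$$

All remaining losses are zero.

Condition on the seed and on earlier cycles, and fix $t$ in cycle $r$. Write $X(a_1,a_2)$ for $x_t[r]$. Each local model depends only on the bit of its own group, so

$$X(1,1)=X(1,0)+X(0,1)-X(0,0).\tag{17}$$

For bits $(1,1)$, we have $f_t(x_t)=-GX(1,1)$. For each other pair, at least a third of the workers have the term $\psi$, so (14) gives

$$f_t(x_t)\ge G|X(a_1,a_2)|-6G^2/H.$$

By (17), these four losses sum to at least $-18G^2/H$. Hence

$$\mathbb Ef_t(x_t)\ge-\frac{9G^2}{2H}\ge-\frac{GB}{8\sqrt N}.$$

Define $u[r]=a_1a_2B/\sqrt N$ using the bits of cycle $r$. Then $\|u\|\le B$ and $\mathbb Ef_t(u)=-GB/(4\sqrt N)$. Summing over the $N\beta$ iterations,

$$\mathbb ER_T\ge\frac{\beta\sqrt N\,GB}8=\min\Big\{\frac{\beta\sqrt N\,LB}{56},\ \frac{\beta HB^2}{288}\Big\}.$$

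The claim follows from $N\ge T/\tau$. ∎

### Proof of Theorem 4.2

Use coordinates $0,\dots,N$, where $N=\lfloor T/\beta\rfloor$. Set

$$G=\frac L2,\qquad j_*=\Big(\frac{THB}{\tau L}\Big)^{2/3}\ge1,\qquad j=\min\{\lfloor j_*\rfloor,\lceil N/2\rceil\},\qquad b=\frac B{\sqrt{2j}}.$$

We first construct linear losses and a comparator $u$. We then add terms that the algorithm cannot observe.

*Linear losses.* In cycle $r$, worker $w$ receives the loss $-a_w\gamma_tGx[r]$. The sign $a_w\in\{\pm1\}$ is fixed during the cycle, and the gate $\gamma_t\in\{0,1\}$ is common to both workers. Given earlier cycles and earlier gates, let $x^a_{t,w}$ be the model that worker $w$ would choose with sign $a$. Define the gates successively by

$$\delta_t=\frac14\sum_{w=1}^2\big(x^+_{t,w}[r]-x^-_{t,w}[r]\big),\qquad\gamma_t=\mathbf 1\{\delta_t\le b/2\}.$$

The gates do not depend on the signs, which we choose next.

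If at least $\beta/2$ gates equal one, call the cycle *agreeing*. Set $a_1=a_2=a$ and $u[r]=ab$. Averaged over $a=\pm1$, the regret of the cycle is $G\sum_t\gamma_t(b-\delta_t)\ge\beta Gb/4$. Choose a sign attaining this.

Otherwise call the cycle *cancelling*. Set $a_1=-a_2=a$ and $u[r]=0$, so that the averaged linear loss is zero. Let $\Delta^a_t=\frac12(x^a_{t,1}-x^{-a}_{t,2})$. Then

$$\tfrac12\big(\Delta^+_t[r]-\Delta^-_t[r]\big)=\delta_t.$$

Whenever $\gamma_t=0$, at least one sign therefore has $\|\Delta^a_t\|>b/2$. Choose $a$ so that this holds in at least $\beta/4$ iterations, and *mark* those iterations.

Stop after $j$ agreeing cycles or after cycle $N$, whichever comes first. Set all later losses and all unused coordinates $u[r]$, $r\ge1$, to zero. Finally choose $u[0]=\pm B/\sqrt2$ so that at least half of the marked iterations have $\|u-x_t\|\ge B/\sqrt2$. This is possible because each iteration satisfies the inequality for at least one sign. We have $\|u\|^2\le B^2/2+jb^2=B^2$.

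*Unobserved terms.* Consider a marked iteration with $\|u-x_t\|\ge B/\sqrt2$. The two local models are symmetric about $x_t$, so one worker $w$ has $\langle x_{t,w}-x_t,u-x_t\rangle\ge0$. Both vectors have norm at least $b/2$. For $\lambda\in[0,1]$, it follows that

$$\|\lambda x_{t,w}+(1-\lambda)u-x_t\|^2\ge\big(\lambda^2+(1-\lambda)^2\big)\frac{b^2}4\ge\frac{b^2}8.$$

Thus $x_t$ is at distance at least $b/3$ from the segment $J=[x_{t,w},u]$.

Add $\mathcal E_H(G\operatorname{dist}(\cdot,J))$ to this worker's loss, which remains in $\mathcal F(L,H)$. The added function and its gradient vanish on $J$. Neither the run of the algorithm nor the loss of $u$ changes. However, $f_t(x_t)$ increases by at least $\frac1{36}\min\{Hb^2,Gb\}$.

*Total regret.* Every cycle contributes nonnegative regret. Either there are $j$ agreeing cycles, or there are at least $N-j+1\ge N/2$ cancelling cycles. Therefore

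$$R_T\ge\min\Big\{\frac{j\beta Gb}4,\ \frac{N\beta}{576}\min\{Hb^2,Gb\}\Big\}.$$

We have $N\beta Gb\ge j\beta Gb=\tau LB\sqrt j/(4\sqrt2)$. Since $j\le j_*$, we also have $N\beta Hb^2\ge THB^2/(4j)\ge\tau LB\sqrt j/4$. So $R_T$ is at least a constant times $\tau LB\sqrt j$. Substituting $j\ge\frac12\min\{j_*,T/\tau\}$ completes the proof. ∎

### Proof of Theorem 4.3

The linear construction in Theorem 4.1, used for $F_t$, gives the term $LB\sqrt T$. For the other two terms, we use $N$ consecutive blocks of $\ell$ iterations, with $F_t=0$ afterwards, in two cases:

$$\text{(i) }\ (N,\ell,\nu)=(\lfloor T/\beta\rfloor,\beta,\beta),\qquad\qquad\text{(ii) }\ (N,\ell,\nu)=(1,T,MT).$$

In both cases, a local model depends on at most $\nu$ observed gradients from its current block. These are its own earlier gradients in case (i), and all earlier gradients in case (ii). Set

$$b=\frac B{\sqrt{2N}},\qquad G=\min\Big\{L,\ \frac\sigma{64\sqrt\nu},\ \frac{Hb}{20}\Big\}.$$

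We will construct losses with

$$\bar R_T\ge N\ell Gb/8.\tag{18}$$

In case (i), this is of order $\min\{LB\sqrt{\tau T},\sigma B\sqrt T,\tau HB^2\}$. In case (ii), the assumption on $\sigma$ makes it of order $\sigma B\sqrt{T/M}$. The largest of three bounds is at least a third of their sum, so (18) proves the theorem.

*Construction.* Draw a uniformly random orthonormal system $v_1,\dots,v_{N+1}$ in $\mathbb R^n$, with $n\ge2N+2$. Let $\Pi_r$ project onto the orthogonal complement of $v_1,\dots,v_{r-1}$. Define

$$u=b\sum_{r=1}^Nv_r+\frac B{\sqrt2}v_{N+1},\qquad h_r=\frac{\Pi_{r+1}u}{\|\Pi_{r+1}u\|},$$

$$K_r=\{y:\ \Pi_ry=y,\ \|y\|\le1,\ \langle y,h_r\rangle\le b/B\},$$

$$\phi_r(x)=\max\Big\{-\langle v_r,x\rangle,\ \ \max_{y\in K_r}\langle y,x\rangle-3b,\ \ -\frac b2-\frac bB\langle h_r,x\rangle\Big\}.$$

The function $\phi_r$ is convex and 1-Lipschitz. In block $r$, use $F_t=\mathcal E_H(G\phi_r)\in\mathcal F(L,H)$.

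We have $\|u\|=B$ and $B/\sqrt2\le\langle h_r,u\rangle\le B$. For $y\in K_r$,

$$\langle y,u\rangle=b\langle y,v_r\rangle+\|\Pi_{r+1}u\|\langle y,h_r\rangle\le2b.$$

Thus $\phi_r(u)\le-b$. Also $\phi_r\ge-3b$, since $0\in K_r$. By (14),

$$F_t(u)\le-Gb,\qquad F_t\ge-3Gb.\tag{19}$$

*A reference run.* Run the algorithm with the same seed and noise, but replace $\phi_r$ by

$$\phi^0_r(x)=\max\{-\langle v_r,x\rangle,\ \|\Pi_rx\|-3b\}.$$

This function depends only on $v_1,\dots,v_r$. Let $z_{t,w}$ be the minimizer defining $\mathcal E_H(G\phi_r^0)(x_{t,w})$, and put $\epsilon=b/(16B)\le1/16$. We claim that for large $n$, with probability at least $19/20$, every block $r$ and all its iterations in the reference run satisfy

$$|\langle h_r,x\rangle|\le\epsilon\|\Pi_rx\|\quad\text{for }x\in\{x_t,z_{t,1},\dots,z_{t,M}\},\tag{20}$$

$$\langle v_r,x_{t,w}\rangle\le\tfrac1{16}\|\Pi_rx_{t,w}\|\quad\text{for all }w.\tag{21}$$

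For (20), condition on the seed, the noise and $v_1,\dots,v_r$. The points are then fixed, while $h_r$ is uniform on the unit sphere in the range of $\Pi_{r+1}$. By (15), each inequality fails with probability at most $2e^{-n\epsilon^2/4}$.

For (21), condition on the seed, $v_1,\dots,v_{r-1}$ and the noise of earlier blocks. List in time order the at most $\nu$ gradients of block $r$ available to the worker. Given $v_r$ and the preceding gradients in this list, each has law $N(\mu,\sigma^2I/n)$ with $\|\mu\|\le G$.

Let $\mathbb P$ be the joint law of $v_r$ and this list. Let $\mathbb Q$ be the law obtained by replacing every $\mu$ with zero. The likelihood ratio of one observation has conditional second moment $\exp(n\|\mu\|^2/\sigma^2)$ under $\mathbb Q$. Successive conditioning gives

$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{\nu nG^2/\sigma^2}\le e^{n/4096}.$$

Under $\mathbb Q$, the model $x_{t,w}$ is independent of $v_r$, so (21) fails with probability at most $e^{-n/1024}$. By Cauchy–Schwarz, it fails under $\mathbb P$ with probability at most $e^{-3n/8192}$. A union bound over at most $(2M+1)T$ inequalities proves the claim.

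*The two runs coincide.* Assume (20) and (21). Fix a query $x=x_{t,w}$ in block $r$ of the reference run, and write $z=z_{t,w}$ and $\rho=\|\Pi_rx\|$. Averaging the two pieces of $\phi^0_r$ with weights $7/8$ and $1/8$ gives $\phi^0_r(x)\ge\rho/16-3b/8$. Since $\|x-z\|\le b/20$,

$$\phi^0_r(z)\ge\frac\rho{16}-\frac{3b}8-\frac b{20}>-\frac b2+\frac1{16}\Big(\rho+\frac b{20}\Big)\ge-\frac b2-\frac bB\langle h_r,z\rangle.$$

Hence the third piece of $\phi_r$ is strictly below $\phi_r^0$ near $z$.

If $\Pi_rz\ne0$, then (20) implies $\Pi_rz'/\|\Pi_rz'\|\in K_r$ for all $z'$ near $z$. The second pieces of $\phi_r$ and $\phi_r^0$ therefore agree near $z$. If $\Pi_rz=0$, both second pieces equal $-3b$ at $z$, strictly below the first piece.

In either case, $\phi_r=\phi_r^0$ near $z$. By convexity, $z$ is the minimizer for both envelopes, so their gradients at $x$ agree. Induction over iterations shows that the real and reference runs coincide.

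*Regret.* On this event, consider $x_t$ in block $r$. If $\|\Pi_rx_t\|\ge3b$, then (20) makes the second piece of $\phi_r(x_t)$ nonnegative. Otherwise (20) makes the third piece at least $-11b/16$. Using (14) and (19),

$$F_t(x_t)-F_t(u)\ge\frac{5Gb}{16}-\frac{G^2}{2H}\ge\frac{Gb}4.$$

Off this event, (19) bounds the difference below by $-2Gb$. Its expectation is therefore at least $(\frac{19}{80}-\frac1{10})Gb\ge Gb/8$. Summing over the $N\ell$ iterations, and fixing an orthonormal system that attains at least the average, proves (18). ∎
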